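\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newtheorem{premise}{Premise}
\renewcommand{\thepremise}{\Alph{premise}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ua}{\underline{a}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\uw}{\underline{w}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ps}[1]{\langle #1\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\Argmin}{Argmin}

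\title{Inertial Bregman Proximal Gradient without Triangle Scaling:\\ an Exact Convergence Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Godeme proved that bounded iterates of the Inertial Bregman Proximal Gradient algorithm (IBPG) converge on nonconvex Kurdyka--\L ojasiewicz (KL) problems, provided that the kernel has the triangle scaling property and the inertial parameters are eventually constant. We show that triangle scaling on $\R^n$ forces the kernel to be quadratic, and we remove both hypotheses. For every strongly convex kernel with a locally Lipschitz gradient, bounded IBPG iterates have finite length for \emph{arbitrary} inertial parameters in $[1-1/\sqrt2,1]$, with no line search. The constant $1-1/\sqrt2$ is optimal: for each smaller parameter, a semi-algebraic problem in the plane has an open set of starting points attracted to a cycle. These facts come from a general criterion for Bregman steps taken at a convex combination of the last $m$ iterates. The criterion is an explicit product inequality between the weights and the step-sizes. It is sufficient for time-varying parameters, and it is necessary for all eventually periodic parameters with positive weights. We also obtain convergence rates, and show that every constant forward momentum in $(0,1)$ can fail, even on strongly convex problems. The convergence results apply to regularized phase retrieval with the quartic kernel.
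\end{abstract}

\noindent\textbf{Key words.} Inertial Bregman proximal gradient, Relative smoothness, KL property, Attracting cycles.

\section{Introduction}
\subsection{Problem statement}
We are interested in the composite problem
\begin{equation}\tag{$\mathcal P$}\label{eq:P}
\inf_{x\in\R^n}\ \{\Phi(x):=F(x)+G(x)\},
\end{equation}
whose data are as follows.
\begin{premise}\label{pr:A}\leavevmode
\begin{enumerate}[label=(A.\arabic*),nosep]
\item $F:\R^n\to\R$ is of class $C^1$, and may be nonconvex;
\item $G:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex;
\item $\inf\Phi>-\infty$.
\end{enumerate}
\end{premise}

\begin{definition}[Bregman divergence and step]
For a differentiable $\phi:\R^n\to\R$, put $D_\phi(x,y):=\phi(x)-\phi(y)-\ps{\nabla\phi(y),x-y}$. For a differentiable strongly convex kernel $\psi$ and $\gamma>0$, the Bregman proximal gradient step is the single-valued map
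\[
T_\gamma(y):=(\nabla\psi+\gamma\partial G)^{-1}\big(\nabla\psi(y)-\gamma\nabla F(y)\big).
\]
\end{definition}

Suppose that $L\psi-F$ is convex for some $L>0$. The following scheme is due to Godeme \cite{God}. We state it without the inequality that \cite{God} imposes on consecutive parameters.

\begin{algo}[IBPG]\label{alg:1}
Fix $\kappa\in(1,2]$, $\ua\in(0,1]$, $z_0=x_0\in\dom G$, $a_0=1$, and $a_k\in[\ua,1]$ for $k\ge1$. For $k=0,1,\dots$, set $\gamma_k=a_k^{\kappa-1}/L$ and
\[
y_k=z_k+a_k(x_k-z_k),\qquad x_{k+1}=T_{\gamma_k}(y_k),\qquad z_{k+1}=x_k+a_k(x_{k+1}-x_k).
\]
\end{algo}

Eliminating $z_k$ gives $y_0=x_0$ and, for $k\geq1$,
\begin{equation}\label{eq:beta}
y_k=(1-\beta_k)x_k+\beta_kx_{k-1},\qquad \beta_k:=(1-a_k)(1-a_{k-1}).
\end{equation}
We put $\beta_0:=0$. Thus IBPG is an instance, with $m=2$, of the next scheme.

\begin{algo}[Multi-step IBPG]\label{alg:2}
Fix $m\ge2$ and $x_0\in\dom G$, and let $I_k:=\{i\in\N: k-m<i\le k\}$. For $k=0,1,\dots$, take $\gamma_k>0$ and weights $w_{k,i}\ge0$ that vanish for $i\notin I_k$ and sum to $1$, and set
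\[
y_k=\sum_{i\in I_k}w_{k,i}\,x_i,\qquad x_{k+1}=T_{\gamma_k}(y_k).
\]
\end{algo}

We call the collection of weights and step-sizes a \emph{schedule}. Our question is which schedules guarantee convergence for every kernel.

\subsection{Prior work}
\paragraph{Bregman proximal gradient and triangle scaling}
Relative smoothness was developed in \cite{BBT,LFN}. For the non-inertial method and strongly convex kernels on $\R^n$, convergence under the KL property was proved in \cite{BSTV}. Recent work treats separable kernels that are singular at the boundary of their domain \cite{CFS}, a direction that we do not pursue. The triangle scaling property (TSP) was introduced in \cite{HRX} to obtain acceleration on convex problems. Its exponent is known to be at most $1$ for the usual non-Euclidean kernels; see the discussion in \cite{Sci}.

Our starting point is the main theorem of Godeme \cite[Theorem~3.2]{God}. It states that bounded IBPG sequences have finite length and converge to a critical point. It requires a $C^2$ strongly convex kernel with the TSP of exponent $\kappa$, the KL property of both $\Phi$ and $\psi$, an eventually constant sequence $(a_k)$, and the coupling condition
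\begin{equation}\label{eq:coupling}
(a_k^{1-\kappa}+1)\,\beta_k^\kappa<a_{k-1}^{1-\kappa}\qquad(k\ge1).
\end{equation}

\paragraph{Inertia for general kernels}
The methods of \cite{MOPS,ZBMJC,Hien} take the Bregman step at an extrapolated point. They choose the extrapolation by testing an inequality between Bregman divergences along the run. Yamashita, Takahashi and Takeda \cite{YTT} avoid the TSP through acceptance tests and resets, and obtain an $O(1/k)$ stationarity bound in the nonconvex case.

Explicit parameters are available for other forms of inertia, in which the kernel is not linearized at a combination of iterates \cite{ZZP,WTOW}. Of these, the work of Wang, Themelis, Ou and Wang \cite{WTOW} is the closest to ours. It gives sufficient conditions for a forward-reflected-backward method with nonpositive inertia in the dual space. For the Euclidean kernel, multi-step inertia was analyzed in \cite{LFP}. We know of no earlier necessary and sufficient condition for Algorithm~\ref{alg:1} or~\ref{alg:2}.

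\paragraph{Origin of the tools}
For uniform weights and a constant step, our Lyapunov function is of the kind used by Marcus and Westervelt \cite{MW} for neural networks with multi-step updating. It is also related to the lifted objective behind Bregman Finito/MISO \cite{LTAP}. The finite length and rate arguments adapt \cite{AB,ABS,BST}, and the passage from the KL property of an objective to that of a quadratically perturbed potential is in the spirit of \cite{LP}. Counterexamples obtained by convex interpolation of finite data appear in \cite{DTAB} for Bregman methods, and in \cite{GTD} for cycles of the heavy-ball method.

\subsection{Contributions}
\paragraph{Convergence for every kernel}
Theorem~\ref{thm:main} gives finite length, rates and capture by global minimizers under a condition \eqref{eq:R} on the schedule alone. It does not use the TSP, a lower curvature bound on $F$, or the $C^2$ and KL assumptions on $\psi$. The parameters need not converge. For IBPG, the condition holds for all sequences in $[1-1/\sqrt2,1]$ (Corollary~\ref{cor:window}).

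\paragraph{Exactness of the criterion}
Condition \eqref{eq:R} is necessary for every eventually periodic schedule with positive weights, whatever the memory $m$, and $1-1/\sqrt2$ is the exact threshold for IBPG (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:iff}). Failure occurs on an open set of starting points, with the initialization prescribed by the algorithm.

\paragraph{Rigidity of triangle scaling}
Only quadratic kernels have the TSP on $\R^n$, so the earlier theorem concerns Euclidean geometry. We recover it without eventual constancy of $(a_k)$ (Proposition~\ref{pro:tsp}). The quartic kernel of phase retrieval, which motivated \cite{God}, does not have the TSP but is covered by Theorem~\ref{thm:main}.

\subsection{Paper organization}
Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:global} states the convergence results and Section~\ref{sec:sharp} their converses. Section~\ref{sec:pr} treats phase retrieval. The proofs are in the Appendices.

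\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We write $\N=\{0,1,\dots\}$. The Euclidean inner product and norm are $\ps{\cdot,\cdot}$ and $\nm{\cdot}$, and $B(x,\varepsilon)$ is a closed ball. Under Premise~\ref{pr:A}, $\partial\Phi=\nabla F+\partial G$, where $\partial G$ is the convex subdifferential, and $\crit\Phi:=\{x:0\in\partial\Phi(x)\}$. A sequence $(x_k)$ has \emph{finite length} if $\sum_k\nm{x_{k+1}-x_k}<\infty$. We abbreviate $s_k:=1/\gamma_k$ and, for a function $f$,
\[
\E_kf:=\sum_{i\in I_k}w_{k,i}f(x_i).
\]

\subsection{General definitions}
\begin{definition}[KL property]
The function $\Phi$ has the KL property at $\bar x\in\dom\partial\Phi$ if there are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$, of class $C^1$ on $(0,\eta)$ with $\varphi'>0$, such that
\begin{equation}\label{eq:KL}
\varphi'\big(\Phi(x)-\Phi(\bar x)\big)\dist(0,\partial\Phi(x))\ge1
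\end{equation}
for all $x$ near $\bar x$ with $\Phi(\bar x)<\Phi(x)<\Phi(\bar x)+\eta$. It has \emph{exponent} $\theta\in[0,1)$ at $\bar x$ if one can take $\varphi(t)=ct^{1-\theta}$. It is a \emph{KL function} if the property holds throughout $\dom\partial\Phi$.
\end{definition}
Proper lower semicontinuous semi-algebraic functions are KL functions \cite{BDLS}.

\begin{definition}[Retention ratio]
The retention ratio of a schedule at time $k$ is
\[
r_k:=\max_{i\in I_k}\frac{w_{k+1,i}}{w_{k,i}}\in[0,+\infty],\qquad\text{with } 0/0:=0 .
\]
\end{definition}
This is the largest factor by which the weight of an existing iterate is multiplied in one iteration. For Algorithm~\ref{alg:1}, $r_k=\beta_{k+1}/(1-\beta_k)$.

\section{Global Convergence Analysis}\label{sec:global}
\subsection{Main assumptions}
\begin{premise}\label{pr:B}\leavevmode
\begin{enumerate}[label=(B.\arabic*),nosep]
\item $\psi:\R^n\to\R$ is of class $C^1$ and $\sigma$-strongly convex, with $\sigma>0$;
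\item $L\psi-F$ is convex;
\item $\nabla F$ and $\nabla\psi$ are locally Lipschitz continuous.
\end{enumerate}
\end{premise}

\begin{premise}\label{pr:C} There are $\uw,\ug>0$ such that
\begin{enumerate}[label=(C.\arabic*),nosep]
\item $w_{k,k}\ge\uw$ and $\ug\le\gamma_k\le1/L$ for all $k$;
\item $\nu:=\inf_k\max\{1/\gamma_k-L,\ L-r_k/\ug\}>0$.
\end{enumerate}
\end{premise}

\begin{remark}\label{rem:C}
Condition (C.2) holds whenever $\sup_k\gamma_k<1/L$. For Algorithm~\ref{alg:1}, Premise~\ref{pr:C} is automatic, with $\uw=\ua$, $\ug=\ua/L$ and
\[
\nu\ge L\big((1+\ua/2)^{\kappa-1}-1\big).
\]
Indeed, $\beta_k,\beta_{k+1}\le1-a_k$, so $w_{k,k}\geq a_k$ and $r_k\le(1-a_k)/a_k$. If $a_k\le2/(2+\ua)$, then $1/\gamma_k-L$ is at least the displayed bound. Otherwise $r_k\le\ua/2$, so $L-r_k/\ug\ge L/2$, which is also at least that bound.
\end{remark}

\subsection{Convergence analysis}
Our criterion is
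\begin{equation}\tag{R}\label{eq:R}
r_k\,r_{k+1}\cdots r_j\ \le\ \frac{\gamma_j}{\gamma_k}\qquad\text{for all } j\ge k\ge0 .
\end{equation}
We say that \eqref{eq:R} holds \emph{eventually} if, for some $K$, it holds for all $j\ge k\ge K$. The case $j=k$ says that the weight of an iterate never increases. The other cases limit how much the step-size may decrease.

\begin{theorem}[Global convergence]\label{thm:main}
Let Premises~\ref{pr:A}, \ref{pr:B} and \ref{pr:C} hold, and run Algorithm~\ref{alg:2} with a schedule satisfying \eqref{eq:R}.
\begin{enumerate}[label=(\roman*)]
\item We have
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\nm{y_{k+1}-y_k}^2\le\frac{8\,(\Phi(x_0)-\inf\Phi)}{\sigma\nu}.
\end{equation}
If $\Phi$ is coercive, then $(x_k)$ is bounded. If $(x_k)$ is bounded, then its cluster points are critical and $\sum_{k\ge1}\big(\nm{x_k-x_{k-1}}^2+\dist(0,\partial\Phi(x_k))^2\big)<\infty$.
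\end{enumerate}
Suppose in addition that $\Phi$ is a KL function.
\begin{enumerate}[label=(\roman*),resume]
\item If $(x_k)$ is bounded, then $(x_k)$ and $(y_k)$, and also $(z_k)$ in Algorithm~\ref{alg:1}, have finite length and a common limit $\bar x\in\crit\Phi$.
\item If moreover $\Phi$ has exponent $\theta$ at $\bar x$, then $\nm{x_k-\bar x}=O(q^k)$ for some $q\in(0,1)$ when $\theta\le1/2$, and $\nm{x_k-\bar x}=O(k^{-(1-\theta)/(2\theta-1)})$ when $\theta>1/2$.
\item For $x^\star\in\Argmin\Phi$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $\nm{x_0-x^\star}\le\delta$ and $\Phi(x_0)\le\inf\Phi+\delta$, then $(x_k)$ stays in $B(x^\star,\varepsilon)$ and converges to a global minimizer.
\end{enumerate}
If \eqref{eq:R} only holds eventually, all claims other than \eqref{eq:sum} and (iv) remain true.
\end{theorem}
The proof is in Appendix~\ref{app:global}. In (iv), the limit is $x^\star$ when this minimizer is isolated and $\varepsilon$ is small. Isolation is needed for that conclusion, since every minimizer is a fixed point.

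\begin{corollary}[Arbitrary inertial parameters]\label{cor:window}
Let Premises~\ref{pr:A} and \ref{pr:B} hold, let $\kappa\in(1,2]$, and put
\[
a_\star:=1-1/\sqrt2\approx0.2929 .
\]
If $\ua\ge a_\star$, then \eqref{eq:R} holds, and Theorem~\ref{thm:main} applies, for every sequence $(a_k)$ in Algorithm~\ref{alg:1}. If $a_k\ge a_\star$ only for large $k$, then \eqref{eq:R} holds eventually. If $\ua>a_\star$, then, with no boundedness assumption,
\[
(k+1)\min_{0\le i\le k}\nm{x_{i+1}-x_i}^2\le\sum_{i\ge0}\nm{x_{i+1}-x_i}^2\le\frac{8\,(\Phi(x_0)-\inf\Phi)}{\sigma\nu\,(1-2(1-\ua)^2)^2}.
\]
\end{corollary}
See Appendix~\ref{app:window}. For example, the choice $a_k=(k+1)/(k+1+\alpha)$, $k\geq 1$, is covered for every $\alpha>0$. It is suggested in \cite{God} for $\alpha\le3$, but it is not eventually constant, so the finite length result there does not apply to it.

We now return to the setting of \cite{God}. A kernel on $\R^n$ has the TSP with exponent $\kappa>0$ if
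\begin{equation}\label{eq:tsp}
D_\psi\big((1-a)x+ay,(1-a)x+az\big)\le a^\kappa D_\psi(y,z)\qquad(x,y,z\in\R^n,\ a\in[0,1]).
\end{equation}

\begin{proposition}[The triangle scaling case]\label{pro:tsp}
Let Premises~\ref{pr:A} and \ref{pr:B} hold, and let $\psi$ have the TSP with some positive exponent.
\begin{enumerate}[label=(\roman*)]
\item The kernel $\psi$ is a quadratic polynomial.
\item Suppose that $L\psi+F$ is convex and that, for some $\nu_0\in(0,1]$, the parameters of Algorithm~\ref{alg:1} satisfy $(a_k^{1-\kappa}+1)\beta_k^\kappa\le(1-\nu_0)a_{k-1}^{1-\kappa}$ for all $k\ge1$. Then $\sum_k\nm{x_{k+1}-x_k}^2<\infty$, and Theorem~\ref{thm:main}(i)--(iv) hold with $\nu_0L$ in place of $\nu$, whether or not \eqref{eq:R} holds.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:tsp}. The convexity of $L\psi+F$ and the uniform margin $\nu_0$ are both used in the proof of \cite[Theorem~3.2]{God}, and the margin follows from \eqref{eq:coupling} when $(a_k)$ is eventually constant. Hence the whole parameter range of that theorem is retained.

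\section{Sharpness of the Criterion}\label{sec:sharp}
\subsection{Cycles when the criterion fails}
A schedule is \emph{eventually periodic} if there are $p\ge1$ and $K$ such that $\gamma_{k+p}=\gamma_k$ and $w_{k+p,i+p}=w_{k,i}$ for all $k\ge K$ and all $i$. It is \emph{eventually positive} if $w_{k,i}>0$ for all large $k$ and all $i\in I_k$. For Algorithm~\ref{alg:1}, both properties hold if $(a_k)$ is eventually periodic and $a_k<1$ for large $k$.

\begin{definition}[Cycling instance]
Fix $L>0$ and a schedule. A \emph{cycling instance} consists of $G\equiv0$, a strongly convex polynomial $\psi$, and a coercive semi-algebraic $F\in C^2(\R^n)$ with $L\psi-F$ convex, such that for all $x_0$ in a nonempty open set the iterates are bounded and
\[
\liminf_{k\to\infty}\nm{x_{k+1}-x_k}>0,\qquad\liminf_{k\to\infty}\nm{\nabla F(y_k)}>0 .
\]
\end{definition}
Such an instance satisfies Premises~\ref{pr:A} and \ref{pr:B}, and its objective is a KL function.

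\begin{theorem}[Necessity]\label{thm:sharp}
Consider an eventually periodic and eventually positive schedule that satisfies (C.1), and let $\ell\in(0,L]$.
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:R} does not hold eventually, then there is a cycling instance.
\item If the product of the $r_k$ over one period exceeds $1$, then there is a cycling instance for which $\ell\psi-F$ and $\ell\psi+F$ are both convex.
\item For Algorithm~\ref{alg:1} with $a_k=a<a_\star$ for all $k\ge1$, an instance as in (ii) exists in dimension $n=2$.
\end{enumerate}
\end{theorem}

Forward extrapolation, which corresponds to a negative weight, fails as well.

\begin{proposition}[Forward momentum]\label{pro:forward}
Let $\alpha\in(0,1)$, $\gamma\in(0,1/L]$ and $\mu_0\in[0,L)$. The scheme
\[
y_0=x_0,\qquad y_k=x_k+\alpha(x_k-x_{k-1})\quad(k\geq1),\qquad x_{k+1}=T_\gamma(y_k)
\]
has a cycling instance in $\R^4$ for which $F-\mu_0\psi$ is strongly convex.
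\end{proposition}
Both results are proved in Appendix~\ref{app:sharp}. Dragomir et al.\ \cite{DTAB} conjectured that inertial methods with non-adaptive coefficients fail under relative smoothness; see \cite[Remark~3.7]{WTOW}. Proposition~\ref{pro:forward} confirms this for constant primal extrapolation.

\subsection{Characterization of the convergent schedules}
Call a schedule \emph{universally convergent} if all its bounded sequences converge, in every dimension, for all data satisfying Premises~\ref{pr:A} and \ref{pr:B} with $\Phi$ a KL function.

\begin{corollary}\label{cor:iff}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item An eventually periodic and eventually positive schedule satisfying Premise~\ref{pr:C} is universally convergent if and only if \eqref{eq:R} holds eventually.
\item Algorithm~\ref{alg:1} is universally convergent for all choices of $a_k\in[\ua,1]$ if and only if $\ua\ge1-1/\sqrt2$.
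\item Let $\gamma_k\equiv\gamma\in(0,1/L)$, let (C.1) hold, and let $w_{k,k-j}=\omega_j>0$ for $0\le j<m$ and large $k$. This schedule is universally convergent if and only if $\omega_0\ge\omega_1\ge\dots\ge\omega_{m-1}$.
\item Let $\gamma_k\equiv\gamma\in(0,1/L)$ and $\alpha\in(-1,1)$. The rule $y_k=x_k+\alpha(x_k-x_{k-1})$, with $y_0=x_0$, is universally convergent if and only if $-1/2\le\alpha\le0$.
\end{enumerate}
Claims (ii)--(iv) are unchanged if one also requires $L\psi+F$ to be convex.
\end{corollary}
\begin{proof}
Claim (i) combines Theorems~\ref{thm:main} and \ref{thm:sharp}(i). Claim (ii) combines Corollary~\ref{cor:window} and Theorem~\ref{thm:sharp}(iii). For large $k$, we have $r_k=\max_{j<m-1}\omega_{j+1}/\omega_j$ in (iii), and $r_k=|\alpha|/(1-|\alpha|)$ in (iv) if $\alpha\le0$. Theorem~\ref{thm:main} applies when this constant is at most $1$, and Theorem~\ref{thm:sharp}(ii) applies otherwise. The case $\alpha>0$ is Proposition~\ref{pro:forward}.
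\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item For $\kappa=2$ and constant $a$, condition \eqref{eq:coupling} reads $(1+a)(1-a)^4<1$, which holds on all of $(0,1]$. By Theorem~\ref{thm:sharp}(iii), simply deleting the TSP from \cite[Theorem~3.2]{God} would give a false statement.
\item The step-sizes in \eqref{eq:R} matter. For $y_k=(x_k+x_{k-1})/2$, every constant step below $1/L$ is universally convergent, and no nonconstant periodic sequence of such steps is.
\item The thresholds concern the whole class of kernels. A particular kernel may admit more schedules, as Proposition~\ref{pro:tsp} shows. We do not claim that \eqref{eq:R} is necessary for aperiodic schedules or for schedules with zero weights.
\end{itemize}
\end{remark}

\section{Application to Phase Retrieval}\label{sec:pr}
Let $A_1,\dots,A_M$ span $\R^n$, let $b\in\R^M$, and take
\[
F(x)=\frac1{4M}\sum_{i=1}^M\big(\ps{A_i,x}^2-b_i\big)^2,\qquad \psi(x)=\frac14\nm x^4+\frac12\nm x^2 .
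\]
Let $G\ge0$ be convex, finite and semi-algebraic, for example a multiple of the $\ell_1$ norm, the group Lasso norm or the total variation. Since $\nabla^2\psi(x)\succeq(1+\nm x^2)\Id$, Premise~\ref{pr:B} holds with $\sigma=1$ and $L=\frac1M\sum_i(3\nm{A_i}^4+|b_i|\nm{A_i}^2)$, as in \cite{BSTV}. The objective is coercive and semi-algebraic.

By Corollary~\ref{cor:window}, IBPG converges with finite length to a critical point, from every starting point, for every $\kappa\in(1,2]$ and all $a_k\in[a_\star,1]$. By Proposition~\ref{pro:tsp}(i), this kernel has no TSP on $\R^n$, so the conclusion does not follow from \cite[Theorem~3.2]{God}.

\appendix
\section{Bregman and KL Toolbox}
Expanding the definition of $D_\psi$ gives the three-point identity
\begin{equation}\label{eq:three}
\ps{\nabla\psi(y)-\nabla\psi(z),x-y}=D_\psi(x,z)-D_\psi(y,z)-D_\psi(x,y).
\end{equation}
Premise~\ref{pr:B} gives $D_\psi(x,y)\ge\frac\sigma2\nm{x-y}^2$ and $D_F\le LD_\psi$. The update $x_{k+1}=T_{\gamma_k}(y_k)$ means that
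\begin{equation}\label{eq:xi}
\xi_{k+1}:=s_k\big(\nabla\psi(y_k)-\nabla\psi(x_{k+1})\big)-\nabla F(y_k)\in\partial G(x_{k+1}).
\end{equation}
In particular, all $x_k$ and $y_k$ lie in $\dom G$. The operator $\nabla\psi+\gamma\partial G$ is $\sigma$-strongly monotone, so for any $\hat\xi\in\partial G(\hat x)$,
\begin{equation}\label{eq:Tbound}
\sigma\nm{T_\gamma(y)-\hat x}\le\nm{\nabla\psi(y)-\nabla\psi(\hat x)}+\gamma\nm{\nabla F(y)+\hat\xi}.
\end{equation}

\begin{lemma}[{\cite[Lemma~6]{BST}}]\label{lem:unif}
Suppose that $\Phi$ is constant on a nonempty compact set $\Omega$ and has the KL property at each of its points. Then there are $\varepsilon$, $\eta$ and a single $\varphi$ such that \eqref{eq:KL} holds for all $\bar x\in\Omega$ and all $x$ with $\dist(x,\Omega)<\varepsilon$ and $\Phi(\bar x)<\Phi(x)<\Phi(\bar x)+\eta$.
\end{lemma}

\section{Proof of Global Convergence}\label{app:global}
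Until the end of the proof of Theorem~\ref{thm:main}, Premises~\ref{pr:A}--\ref{pr:C} are in force and \eqref{eq:R} holds for $j\ge k\ge K$. We take $K=0$ when \eqref{eq:R} holds in full. Put
\[
u_k:=\nm{y_{k+1}-y_k},\qquad \Delta_k:=\sum_{j=k-2m}^{k-1}u_j\quad(k\ge2m),\qquad\rho:=\frac{\sigma\nu}8 .
\]

\subsection{The Lyapunov function}
For $k\ge K$, define
\[
c_k:=\max\Big\{L,\ \sup_{j\ge k}r_k\cdots r_j\,s_j\Big\}.
\]
Condition \eqref{eq:R} gives $r_k\le1$ and $r_k\cdots r_js_j\le s_k$. Since also $s_k\ge L$,
\begin{equation}\label{eq:c}
L\le c_k\le s_k,\qquad r_k\max\{s_k,c_{k+1}\}\le c_k .
\end{equation}
The Lyapunov function uses the Jensen gap of the kernel:
\[
V_k:=F(y_k)+\E_kG+c_kJ_k,\qquad J_k:=\E_k\psi-\psi(y_k)\ge0 .
\]
Convexity of $G$ gives $V_k\ge\Phi(y_k)\ge\inf\Phi$. If $K=0$, then $V_0=\Phi(x_0)$.

\begin{lemma}[Descent]\label{lem:descent}
For all $k\ge K$, $V_{k+1}\le V_k-\rho u_k^2$.
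\end{lemma}
\begin{proof}
By the definition of $r_k$,
\begin{equation}\label{eq:retain}
\E_{k+1}f\le r_k\E_kf\le\E_kf\qquad\text{whenever } f\ge0\text{ and }f(x_{k+1})=0 .
\end{equation}
Apply this to $f=G-G(x_{k+1})-\ps{\xi_{k+1},\cdot-x_{k+1}}$. It gives
\[
\E_{k+1}G-\E_kG\le\ps{\xi_{k+1},y_{k+1}-y_k}.
\]
By (B.2),
\[
F(y_{k+1})-F(y_k)\le\ps{\nabla F(y_k),y_{k+1}-y_k}+LD_\psi(y_{k+1},y_k).
\]
Let $d:=D_\psi(\cdot,x_{k+1})$. By \eqref{eq:xi} and \eqref{eq:three}, the sum of these two right-hand sides is
\[
s_k\big(d(y_{k+1})-d(y_k)\big)-(s_k-L)D_\psi(y_{k+1},y_k).
\]
Since $d-\psi$ is affine, $J_l=\E_ld-d(y_l)$ for $l=k,k+1$. Therefore
\begin{align*}
V_{k+1}-V_k&+(s_k-L)D_\psi(y_{k+1},y_k)\\
&\le(s_k-c_{k+1})d(y_{k+1})+c_{k+1}\E_{k+1}d-(s_k-c_k)d(y_k)-c_k\E_kd\\
&\le\max\{s_k,c_{k+1}\}\,\E_{k+1}d-c_k\E_kd\\
&\le-\epsilon_k\E_kd,\qquad\text{where }\epsilon_k:=c_k-r_k\max\{s_k,c_{k+1}\}.
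\end{align*}
The second inequality uses $0\le d(y_{k+1})\le\E_{k+1}d$ and $c_k\le s_k$. The third uses \eqref{eq:retain} with $f=d$. By \eqref{eq:c} and (C.1), $\epsilon_k\ge\max\{0,L-r_k/\ug\}$.

By Jensen's inequality and \eqref{eq:retain}, both $d(y_k)$ and $d(y_{k+1})$ are at most $\E_kd$. One of $y_k,y_{k+1}$ is at distance at least $u_k/2$ from $x_{k+1}$, so $\E_kd\ge\sigma u_k^2/8$. Hence
\[
V_k-V_{k+1}\ge\frac\sigma8\big(4(s_k-L)+\epsilon_k\big)u_k^2\ge\rho u_k^2 .\qedhere
\]
\end{proof}

\subsection{Control of the iterates by their averages}
Lemma~\ref{lem:descent} only controls the averages $y_k$, which might hide oscillations of $x_k$. The next lemma excludes this.

\begin{lemma}\label{lem:control}
For each closed ball $B$ there is $C>0$, independent of $x_0$ and $k$, with the following property. If $k\ge2m$ and $x_0,\dots,x_k\in B$, then
\begin{equation}\label{eq:control}
\nm{x_i-y_k}\le C\Delta_k\quad\text{and}\quad\dist(0,\partial\Phi(x_i))\le C\Delta_k\qquad(i\in I_k).
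\end{equation}
If also $k\ge K$, then
\begin{equation}\label{eq:VPhi}
|V_k-\Phi(x_k)|\le C\Delta_k^2 .
\end{equation}
The estimates \eqref{eq:control} do not require \eqref{eq:R}.
\end{lemma}
\begin{proof}
Let $\Lambda:=\Lambda_\psi/\ug+\Lambda_F$, where $\Lambda_\psi,\Lambda_F$ are Lipschitz constants of $\nabla\psi,\nabla F$ on $B$. Note that $y_0,\dots,y_k\in B$. The constants implied by $O(\cdot)$ below depend only on $\Lambda,L,\sigma,\uw$.

Fix $j\in I_k$. Each $i\in I_j$ satisfies $k-2m<i-1<j$, so $i\geq1$ and $\nm{y_{i-1}-y_j}\le\Delta_k$. By \eqref{eq:xi}, the vector $\xi_i$ is within $\Lambda\Delta_k$ of $s_{i-1}(\nabla\psi(y_j)-\nabla\psi(x_i))-\nabla F(y_j)$. The subgradient inequality and strong convexity of $\psi$ then give
\[
G(y_j)\ge G(x_i)+L\sigma\nm{y_j-x_i}^2-\ps{\nabla F(y_j),y_j-x_i}-\Lambda\Delta_k\nm{y_j-x_i}.
\]
Average over $i$ with the weights $w_{j,i}$. The inner products cancel, and $G(y_j)\le\E_jG<\infty$. With $S_j:=(\sum_iw_{j,i}\nm{x_i-y_j}^2)^{1/2}$, the Cauchy--Schwarz inequality gives $L\sigma S_j^2\le\Lambda\Delta_kS_j$. Thus
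\[
\sqrt{\uw}\,\nm{x_j-y_j}\le S_j\le\frac{\Lambda\Delta_k}{L\sigma}.
\]
It follows that $\nm{x_j-y_k}$ and $\nm{x_j-y_{j-1}}$ are $O(\Delta_k)$. The vector $p_j:=\nabla F(x_j)+\xi_j\in\partial\Phi(x_j)$ satisfies $\nm{p_j}\le\Lambda\nm{x_j-y_{j-1}}$ by \eqref{eq:xi}. This proves \eqref{eq:control}.

For $i,j\in I_k$,
\[
\Phi(x_i)\ge\Phi(x_j)+\ps{p_j,x_i-x_j}-\tfrac\Lambda2\nm{x_i-x_j}^2\ge\Phi(x_j)-O(\Delta_k^2).
\]
Exchanging $i$ and $j$, we get $|\E_k\Phi-\Phi(x_k)|=O(\Delta_k^2)$. Finally,
\[
|V_k-\E_k\Phi|=\big|\E_k\big[c_kD_\psi(\cdot,y_k)-D_F(\cdot,y_k)\big]\big|\le\tfrac\Lambda2S_k^2=O(\Delta_k^2).\qedhere
\]
\end{proof}

\subsection{A length estimate}
Let $B$ and $C$ be as in Lemma~\ref{lem:control}, and let $\varphi,\eta$ be as in the KL property. Define the concave function
\[
\chi(t):=2C\varphi(t/2)+2\sqrt{2Ct},\qquad t\in[0,\eta).
\]

\begin{lemma}\label{lem:length}
Let $\Phi_*\in\R$, $v_k:=V_k-\Phi_*$ and $N\ge l\ge\max\{2m,K\}$. Suppose that $x_0,\dots,x_N\in B$ and $0\le v_{N+1}\le v_l<\eta$. Suppose also that, for each $k\in\{l,\dots,N\}$ with $\Phi(x_k)>\Phi_*$,
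\[
\Phi(x_k)<\Phi_*+\eta\quad\text{and}\quad\varphi'(\Phi(x_k)-\Phi_*)\dist(0,\partial\Phi(x_k))\ge1 .
\]
Then
\[
\sum_{k=l}^Nu_k\le\Delta_l+\frac{2m}\rho\chi(v_l).
\]
\end{lemma}
\begin{proof}
Let $l\le k\le N$ with $v_k>0$. We claim that $\chi'(v_k)\Delta_k\ge1$. If $v_k\le2C\Delta_k^2$, this follows from $\chi'(v_k)\ge\sqrt{2C/v_k}$. Otherwise \eqref{eq:VPhi} gives $\Phi(x_k)-\Phi_*\ge v_k/2$. Since $\varphi'$ is nonincreasing, the KL inequality and \eqref{eq:control} give $C\varphi'(v_k/2)\Delta_k\ge1$, which proves the claim.

Concavity of $\chi$ and Lemma~\ref{lem:descent} now yield $\rho u_k^2\le\Delta_k(\chi(v_k)-\chi(v_{k+1}))$. This also holds if $v_k=0$, since then $v_{k+1}=u_k=0$. By the arithmetic--geometric mean inequality,
\[
u_k\le\frac{\Delta_k}{4m}+\frac m\rho\big(\chi(v_k)-\chi(v_{k+1})\big).
\]
Sum over $k$ and use $\sum_{k=l}^N\Delta_k\le2m\big(\Delta_l+\sum_{k=l}^Nu_k\big)$.
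\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\emph{(i)} By Lemma~\ref{lem:descent}, $(V_k)$ decreases to a limit $\Phi_*\ge\inf\Phi$, and $\rho\sum_{k\ge K}u_k^2\le V_K-\inf\Phi$. For $K=0$ this is \eqref{eq:sum}. If $\Phi$ is coercive, then $(y_k)$ is bounded because $\Phi(y_k)\le V_K$ for $k\geq K$, and $(x_k)$ is bounded by \eqref{eq:Tbound}.

Let $(x_k)$ be bounded. We have $\sum_k\Delta_k^2<\infty$, and \eqref{eq:control} gives $\nm{x_k-x_{k-1}}\le2C\Delta_k$ and $\dist(0,\partial\Phi(x_k))\le C\Delta_k$. This proves summability. Let a subsequence of $(x_k)$ converge to $\bar x$. Along it, some subgradients of $G$ at $x_k$ converge to $-\nabla F(\bar x)$. As $\partial G$ has a closed graph, $\bar x\in\crit\Phi$. The subgradient inequality and lower semicontinuity also give $G(x_k)\to G(\bar x)$ along the subsequence. Since $\Phi(x_k)\to\Phi_*$ by \eqref{eq:VPhi}, we obtain $\Phi(\bar x)=\Phi_*$.

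\medskip\noindent\emph{(ii)} The set $\Omega$ of cluster points is compact, $\dist(x_k,\Omega)\to0$, and $\Phi=\Phi_*$ on $\Omega$. By Lemma~\ref{lem:unif}, the hypotheses of Lemma~\ref{lem:length} hold for large $l$ and all $N\ge l$. Hence $\sum_ku_k<\infty$ and $\sum_k\Delta_k<\infty$. By \eqref{eq:control}, $(x_k)$ also has finite length and the same limit as $(y_k)$. In Algorithm~\ref{alg:1}, $\nm{z_k-x_k}\le\nm{x_k-x_{k-1}}$, so the same holds for $(z_k)$.

\medskip\noindent\emph{(iii)} An exponent below $1/2$ may be raised to $1/2$, so assume $\theta\in[1/2,1)$. Put $\tau:=\theta/(1-\theta)\ge1$ and $R_l:=\sum_{k\ge l}u_k$. The KL inequality at $\bar x$, together with \eqref{eq:control} and \eqref{eq:VPhi}, gives $v_l=O(\Delta_l^{1/\theta})$. Also $\chi(t)=O(t^{1-\theta})$ as $t\to0$. Lemma~\ref{lem:length} therefore gives
\[
R_{l-2m}=\Delta_l+R_l=O(\Delta_l^{1/\tau}).
\]
So there is $c>0$ with $R_l\le R_{l-2m}-cR_{l-2m}^\tau$ for large $l$. If $\tau=1$, then $R_l$ decays geometrically. If $\tau>1$ and $R_l>0$, convexity of $t\mapsto t^{1-\tau}$ gives $R_l^{1-\tau}\ge R_{l-2m}^{1-\tau}+c(\tau-1)$. Hence $R_l=O(l^{-1/(\tau-1)})$, where $1/(\tau-1)=(1-\theta)/(2\theta-1)$. We conclude from $\nm{x_k-\bar x}\le C\Delta_k+R_k=O(R_{k-2m})$.

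\medskip\noindent\emph{(iv)} Here $K=0$, and we now take $\Phi_*:=\inf\Phi$. Reduce $\varepsilon$ so that the KL inequality at $x^\star$, with data $\varphi,\eta$, is valid on $B:=B(x^\star,\varepsilon)$. Apply \eqref{eq:Tbound} with $\hat x=x^\star$ and $\hat\xi=-\nabla F(x^\star)$. It gives $\Lambda_0\ge1$ such that $\nm{T_\gamma(y)-x^\star}\le\Lambda_0\nm{y-x^\star}$ for $y\in B$ and $\gamma\le1/L$. Choose $\delta>0$ with
\[
\delta+\frac{4m^2C\delta}\rho<\eta,\qquad\delta+4m\sqrt{\delta/\rho}+\frac{2m}\rho\chi(\delta)\le\frac\varepsilon{\Lambda_0}.
\]
Lemma~\ref{lem:descent} gives $0\le v_k\le\delta$, $u_k\le\sqrt{\delta/\rho}$ and $\Delta_k\le2m\sqrt{\delta/\rho}$.

We show by induction that $\nm{y_k-x^\star}\le\varepsilon/\Lambda_0$. This is clear for $k\le2m$. Suppose that it holds up to $N\ge2m$. Then $x_0,\dots,x_{N+1}\in B$, and \eqref{eq:VPhi} gives $\Phi(x_k)<\Phi_*+\eta$ for $2m\le k\le N$. By Lemma~\ref{lem:length} with $l=2m$,
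\[
\nm{y_{N+1}-x^\star}\le\delta+2\Delta_{2m}+\frac{2m}\rho\chi(\delta)\le\frac\varepsilon{\Lambda_0}.
\]
Thus $(x_k)$ stays in $B$. By (ii) and the proof of (i), it converges to a critical point $\bar x\in B$ with $\Phi(\bar x)=\lim V_k<\Phi_*+\eta$. The KL inequality on $B$ excludes $\Phi(\bar x)>\Phi_*$.\qed

\subsection{Proof of Corollary~\ref{cor:window}}\label{app:window}
Set $a_{-1}:=1$, and suppose that $a_k\ge a_\star$ for all $k\ge K-1$. For these $k$, put $q_k:=(1-a_k)/\sqrt2\in[0,1/2]$. For $k\ge K$ we have $\beta_k=2q_kq_{k-1}$, so $\beta_k,\beta_{k+1}\le q_k\le1-q_k$. Consequently
\[
\hat c_k:=s_k\frac{1-q_k}{1-\beta_k}\qquad\text{satisfies}\qquad r_ks_k\le\hat c_k\le s_k .
\]
We claim that $r_k\hat c_{k+1}\le\hat c_k$. Since $\kappa\le2$,
\[
\frac{s_{k+1}}{s_k}\le\Big(\frac{a_k}{a_\star}\Big)^{\kappa-1}\le\frac{a_k}{a_\star}=(2+\sqrt2)(1-\sqrt2q_k).
\]
Moreover $\beta_{k+1}(1-q_{k+1})=2q_kq_{k+1}(1-q_{k+1})\le q_k/2$. Hence
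\[
\frac{r_k\hat c_{k+1}}{\hat c_k}=\frac{s_{k+1}}{s_k}\cdot\frac{\beta_{k+1}(1-q_{k+1})}{(1-\beta_{k+1})(1-q_k)}\le\frac{(2+\sqrt2)(1-\sqrt2q_k)\,q_k}{2(1-q_k)^2}.
\]
The last quotient is at most $1$ because, for $q\in[0,1/2]$,
\[
2(1-q)^2-(2+\sqrt2)(1-\sqrt2q)\,q=(1-2q)\big(2-(2+\sqrt2)q\big)\ge0 .
\]
This proves the claim. For $j\ge k\ge K$ we deduce $r_k\cdots r_js_j\le r_k\cdots r_{j-1}\hat c_j\le\hat c_k\le s_k$, which is \eqref{eq:R}. Premise~\ref{pr:C} holds by Remark~\ref{rem:C}.

For the last assertion, let $\bar\beta:=(1-\ua)^2<1/2$ and $x_{-1}:=x_0$. By \eqref{eq:beta},
\[
\nm{x_{k+1}-x_k}\le u_k+\bar\beta\nm{x_{k+1}-x_k}+\bar\beta\nm{x_k-x_{k-1}}.
\]
Minkowski's inequality gives $(1-2\bar\beta)^2\sum_{k\le N}\nm{x_{k+1}-x_k}^2\le\sum_{k\le N}u_k^2$ for every $N$. Now use \eqref{eq:sum}.\qed

\subsection{Proof of Proposition~\ref{pro:tsp}}\label{app:tsp}
\emph{(i)} Let $z,z',h\in\R^n$ and $a\in(0,1)$. In \eqref{eq:tsp}, take $y=z+h$ and $x=(z'-az)/(1-a)$. This gives $D_\psi(z'+ah,z')\le D_\psi(z+h,z)$. Let $a\uparrow1$, and then exchange $z$ and $z'$. We find that $D_\psi(z+h,z)$ does not depend on $z$. Differentiating in $h$ gives
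\[
\nabla\psi(z+h)-\nabla\psi(z)=\nabla\psi(h)-\nabla\psi(0).
\]
So the continuous map $\nabla\psi-\nabla\psi(0)$ is additive, hence linear.

\medskip\noindent\emph{(ii)} The descent computation is that of \cite{God}. By (i), $D_\psi(x,y)$ is a quadratic form in $x-y$. Put $D_0:=0$, $s_{-1}:=L$, and $D_k:=D_\psi(x_k,x_{k-1})$ for $k\ge1$. The subgradient inequality for \eqref{eq:xi} at $x_k$, the identity \eqref{eq:three} and the bound $|D_F|\le LD_\psi$ give
\[
\Phi(x_{k+1})+s_kD_{k+1}\le\Phi(x_k)+(s_k+L)D_\psi(x_k,y_k)-(s_k-L)D_\psi(x_{k+1},y_k).
\]
Since $D_\psi(x_k,y_k)=\beta_k^2D_k\le\beta_k^\kappa D_k$, the right-hand side is at most $\Phi(x_k)+(1-\nu_0)s_{k-1}D_k$. Therefore $\tilde V_k:=\Phi(x_k)+(1-\nu_0/2)s_{k-1}D_k$ satisfies
\[
\tilde V_k-\tilde V_{k+1}\ge\frac{\nu_0L}2(D_k+D_{k+1})\ge\frac{\sigma\nu_0L}8u_k^2 ,
\]
where the last step uses \eqref{eq:beta}. In particular, $\sum_kD_k<\infty$.

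We have $\tilde V_0=\Phi(x_0)$ and $\tilde V_k\ge\Phi(x_k)$, so coercivity implies boundedness. By \eqref{eq:control}, $\tilde V_k$ also satisfies \eqref{eq:VPhi}. The rest of the proof of Theorem~\ref{thm:main}, including Lemma~\ref{lem:length}, uses no other property of $V_k$, and so it applies to $\tilde V_k$.\qed

\section{Proofs of Sharpness}\label{app:sharp}
Throughout this appendix, the schedule satisfies (C.1) and is periodic from an index $K\ge m$ on. Its weights are either nonnegative or those of Proposition~\ref{pro:forward}. In both cases $\sum_i|w_{k,i}|\le3$. We take $G\equiv0$.

We prescribe values and gradients along a cycle and interpolate them by polynomials. We then add one variable, which steers the algorithm from its initialization to the cycle.

\subsection{Convex polynomial interpolation}
A finite family of triples $(p_i,f_i,g_i)\in\R^d\times\R\times\R^d$ (point, value, slope) is \emph{strict} if
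\[
f_j>f_i+\ps{g_i,p_j-p_i}\qquad\text{for all }i\ne j .
\]
The points of a strict family are distinct.

\begin{lemma}\label{lem:interp}
Take a strict family, symmetric positive definite matrices $H_i$, and an integer $D\ge1$. There are a polynomial $f$ and $\varepsilon>0$ such that $f(p_i)=f_i$, $\nabla f(p_i)=g_i$ and $\nabla^2f(p_i)=H_i$ for all $i$, and $f-\varepsilon(\nm\cdot^2+\nm\cdot^{2D})$ is convex.
\end{lemma}
In particular, $f$ is strongly convex, and $f-P$ is coercive for every polynomial $P$ of degree less than $2D$.
\begin{proof}
Fix the points. In the finite-dimensional space of data $(f_i,g_i,H_i)_i$, let $U$ be the open set of strict data with all $H_i\succ0$. Let $W$ be the convex set of data of convex polynomials. It suffices to prove $U\subset W$: we may then subtract the data of $\varepsilon(\nm\cdot^2+\nm\cdot^{2D})$, for small $\varepsilon$, and remain in $U$. A convex set and its closure have the same interior \cite[Theorem~6.3]{Roc}, so it is enough to prove $U\subset\overline W$.

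Given data in $U$ and $\delta>0$, the smooth convex function
\[
\phi_i(x):=f_i+\ps{g_i,x-p_i}+\delta\sqrt{\delta^2+\ps{H_i(x-p_i),x-p_i}}-\delta^2
\]
has the required value, gradient and Hessian at $p_i$. For small $\delta$, strictness gives $\phi_j(p_j)>\phi_i(p_j)$ for $i\ne j$. Let $\mathcal M$ be the convolution of $t\mapsto\max_it_i$ with an even smooth probability density of small support. It is smooth, convex and nondecreasing in each variable. It equals $t_j$ wherever $t_j$ exceeds the other variables by a fixed small margin. So $\phi:=\mathcal M((\phi_i)_i)$ is smooth and convex, and it coincides with $\phi_j$ near $p_j$.

Let $R>\max_i\nm{p_i}$ and $\eta>0$. Choose a polynomial $P$ whose value, gradient and Hessian are within $\eta$ of those of $\phi+\eta\nm\cdot^2$ on $B(0,3R)$. Then $\nabla^2P\succeq0$ on that ball. The convex polynomial $P_l(x):=(\nm x/2R)^{2l}$ tends to $0$ in $C^2(B(0,R))$ as $l\to\infty$, and
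\[
\nabla^2P_l(x)\succeq\frac l{2R^2}\Big(\frac{\nm x}{2R}\Big)^{2l-2}\Id .
\]
For large $l$, this bound exceeds $\nm{\nabla^2P(x)}$ for all $\nm x\ge3R$, so $P+P_l$ is convex on $\R^d$. Its data are arbitrarily close to the given ones when $\eta$ is small and $l$ is large.
\end{proof}

\subsection{From an attracting cycle to a cycling instance}
Let $-\infty\le\mu_-<\mu_+$ with $0<\mu_+\le L$. A pair $(\psi,F)$ is of \emph{type} $(\mu_-,\mu_+)$ if $\mu_+\psi-F$ is strongly convex and, when $\mu_-$ is finite, $F-\mu_-\psi$ is strongly convex.

An \emph{attracting cycle} in $\R^d$ consists of a strongly convex polynomial $\psi$, a coercive polynomial $F$ and a periodic sequence $(\bar x_k)_{k\in\N}$ such that, with $\bar y_k:=\sum_iw_{k,i}\bar x_i$,
\begin{equation}\label{eq:cycle}
\bar x_{k+1}=T_{\gamma_k}(\bar y_k)\notin\{\bar x_k,\bar y_k\},\qquad\nm{DT_{\gamma_k}(\bar y_k)}<\tfrac16\qquad(k\ge K).
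\end{equation}
The Jacobian here is
\begin{equation}\label{eq:DT}
DT_{\gamma_k}(\bar y_k)=\nabla^2\psi(\bar x_{k+1})^{-1}\big(\nabla^2\psi(\bar y_k)-\gamma_k\nabla^2F(\bar y_k)\big).
\end{equation}

\begin{lemma}\label{lem:launch}
An attracting cycle of type $(\mu_-,\mu_+)$ in $\R^d$ yields a cycling instance of the same type in $\R^{d+1}$.
\end{lemma}
\begin{proof}
\emph{A scalar sequence.} For $c\in(\max\{0,\mu_-\},\mu_+)$, define
\[
t_0=1,\qquad\tau_k=\sum_iw_{k,i}t_i,\qquad t_{k+1}=(1-c\gamma_k)\tau_k .
\]
Then $\tau_k\to0$. For nonnegative weights, this follows from $|t_{k+1}|\le(1-c\ug)\max_{i\in I_k}|t_i|$. For the weights of Proposition~\ref{pro:forward}, put $q:=1-c\gamma\in(0,1)$. The characteristic polynomial $X^2-q(1+\alpha)X+q\alpha$ has its roots in the open unit disc, because $0<q\alpha<1$ and $0<q(1+\alpha)<1+q\alpha$.

As $w_{k,k}>0$, each $\tau_k$ is a polynomial in $c$ of degree exactly $k$. By avoiding countably many values, we can fix $c$ so that the $\tau_k$ are nonzero and pairwise distinct. For $k<K$, choose a compactly supported, piecewise polynomial $\zeta_k\in C^2(\R)$ that equals $1$ near $\tau_k$ and vanishes near the compact set $\{0\}\cup\{\tau_j:j\ne k\}$.

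\emph{The instance.} For $k<K$ and $\varepsilon>0$, put
\[
b_k:=s_k\big(\nabla\psi(\bar y_k)-\nabla\psi(\bar x_{k+1})\big)-\nabla F(\bar y_k),\qquad h_k(x):=\frac{\ps{b_k,x-\bar y_k}}{\sqrt{1+\varepsilon^2\ps{b_k,x-\bar y_k}^2}}.
\]
Then $\nabla h_k(\bar y_k)=b_k$. Uniformly on $\R^d$, we have $|h_k|\le1/\varepsilon$, $\nm{\nabla h_k}\le\nm{b_k}$ and $\nm{\nabla^2h_k}=O(\varepsilon)$. For $M>0$, define
\[
\tilde\psi(x,t):=\psi(x)+\frac M2t^2,\qquad\tilde F(x,t):=F(x)+\frac{Mc}2t^2+\sum_{k<K}\zeta_k(t)h_k(x).
\]
The kernel $\tilde\psi$ is a strongly convex polynomial, and $\tilde F$ is coercive, semi-algebraic and $C^2$.

Fix $\varepsilon$ so small that the $xx$ block of the Hessian of $\mu_+\tilde\psi-\tilde F$ is uniformly positive definite. The $xt$ block is bounded independently of $M$, and the $tt$ entry is $M(\mu_+-c)$ plus a term bounded independently of $M$. By the Schur complement criterion, $\mu_+\tilde\psi-\tilde F$ is strongly convex for large $M$. Since $c>\mu_-$, the same argument applies to $\tilde F-\mu_-\tilde\psi$ when $\mu_-$ is finite.

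\emph{The iterates.} Start at $(x_0,t)$ with $t$ close to $1$. Since $(\tau_k)$ is bounded, we have $\zeta_j'(t\tau_k)=0$ for all $j<K$ and all $k$, while $\zeta_j(t\tau_k)$ is $1$ for $j=k$ and $0$ otherwise. By induction, the last coordinate of the $k$th iterate is $t\,t_k$. The other coordinates obey
\[
\nabla\psi(x_{k+1})=\nabla\psi(y_k)-\gamma_k\big(\nabla F(y_k)+\nabla h_k(y_k)\big)\quad(k<K),\qquad x_{k+1}=T_{\gamma_k}(y_k)\quad(k\ge K).
\]
If $x_0=\bar x_0$, the choice of $b_k$ gives $x_k=\bar x_k$ for $k\le K$. By continuity, $\max_{k\le K}\nm{x_k-\bar x_k}$ is small when $x_0$ is near $\bar x_0$. By \eqref{eq:cycle}, periodicity and $\sum_i|w_{k,i}|\le3$, we then obtain inductively
\[
\nm{x_{k+1}-\bar x_{k+1}}\le\tfrac12\max_{i\in I_k}\nm{x_i-\bar x_i}\qquad(k\ge K).
\]
Hence $x_k-\bar x_k\to0$ for an open set of starting points. For $k\ge K$, \eqref{eq:cycle} gives $\bar x_{k+1}\ne\bar x_k$ and $\nabla F(\bar y_k)\ne0$, and we have $\nabla_x\tilde F(y_k,t\tau_k)=\nabla F(y_k)$. Both lower limits in the definition of a cycling instance are therefore positive.
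\end{proof}

From now on, only indices $k\ge K$ matter. The cycle will have period $N$, a multiple of the period of the schedule, and we read indices in $\mathbb Z/N\mathbb Z$.

\begin{lemma}\label{lem:prop}
Let $-\infty<\mu_-<\mu<\mu_+$ with $0<\mu_+\le L$. Suppose that there is a strict family on the $2N$ points $\bar x_k,\bar y_k$ in which the slope at $\bar x_{k+1}$ is $1-\mu\gamma_k$ times the slope at $\bar y_k$, for every $k$. Then there is an attracting cycle of type $(\mu_-,\mu_+)$ in the same dimension.
\end{lemma}
\begin{proof}
Prescribe the Hessians $\Id$ at the $\bar y_k$ and $\Gamma\Id$ at the $\bar x_k$, with $\Gamma>0$. Lemma~\ref{lem:interp} gives an interpolant $\psi_0$. Applied again with $2D>\deg\psi_0$, it gives a second interpolant $\psi_1$. Define $\psi$ and $F$ by
\[
\mu_+\psi-F=(\mu_+-\mu)\psi_0,\qquad F-\mu_-\psi=(\mu-\mu_-)\psi_1 .
\]
This pair has the required type, and $\psi$ is a convex combination of $\psi_0$ and $\psi_1$. The function $F$ is a positive multiple of $\psi_1$ plus a multiple of $\psi_0$, so it is coercive.

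At the $2N$ points, $\psi$ has the prescribed data, $\nabla F=\mu\nabla\psi$ and $\nabla^2F=\mu\nabla^2\psi$. Hence $T_{\gamma_k}(\bar y_k)=\bar x_{k+1}$, and the Jacobian \eqref{eq:DT} equals $(1-\mu\gamma_k)\Id/\Gamma$. Take $\Gamma$ large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
\paragraph{Common construction for (i) and (ii)}
Take $N\ge m+2$, and let $(\bar x_i)_{i\in\mathbb Z/N\mathbb Z}$ be the standard basis of $\R^N$. Then $\bar y_k$ is the weight vector at time $k$, and its support is $I_k$. Call $i$ \emph{far from $k$} if $i\notin I_k\cup\{k+1\}$. Since $N\ge m+2$, the set $I_l$ contains an index far from $k$ whenever $l\notin\{k,k+1\}$.

Suppose that positive numbers $J_k,P_k,P_k'$ satisfy
\begin{equation}\label{eq:JPP}
J_k<P_k,\qquad J_{k+1}<P_k'<r_kP_k .
\end{equation}
The $J_k$ will be the Jensen gaps of the kernel along the cycle. Choose $d_k\in\R^N$ with $d_k(k+1)=0$, with positive entries on $I_k$, and with
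\[
\ps{d_k,\bar y_k}=P_k,\qquad\ps{d_k,\bar y_{k+1}}=P_k' .
\]
To see that this is possible, consider the quotient $\ps{d_k,\bar y_{k+1}}/\ps{d_k,\bar y_k}$ as a continuous function of the positive entries on $I_k$. It tends to $0$ when they concentrate on the oldest index $k-m+1$, and to $r_k$ when they concentrate on an index attaining $r_k$. So it takes the value $P_k'/P_k$, and it remains to rescale.

Set the entries of $d_k$ far from $k$ equal to $2\Theta$, where $\Theta$ is large and will be fixed last. Then
\begin{equation}\label{eq:dk}
\ps{d_k,\bar x_i}>0\quad(i\ne k+1),\qquad\ps{d_k,\bar y_l}>J_l\quad(\text{all }l).
\end{equation}
We shall use the family
\begin{equation}\label{eq:family}
(\bar x_{k+1},\,0,\,-d_k),\qquad(\bar y_k,\,-J_k,\,-e_k),\qquad k\in\mathbb Z/N\mathbb Z,
\end{equation}
with vectors $e_k$ to be chosen. The affine function attached to $\bar x_{k+1}$ is $-\ps{d_k,\cdot}$. By \eqref{eq:dk}, it lies strictly below the prescribed values at all other points. So only the affine functions attached to the $\bar y_k$ remain to be checked.

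\paragraph{Proof of (i)}
There are $j_0\ge k_0\ge K$ with $r_{k_0}\cdots r_{j_0}s_{j_0}>s_{k_0}$. Take also $N\ge j_0-k_0+2$. We first find positive $J_k,A_k,B_k$ with
\begin{equation}\label{eq:gain}
J_{k+1}+B_k<r_k(J_k+A_k)\quad\text{for all }k,\qquad\sum_ks_k(A_k-B_k)<0 .
\end{equation}
Start from
\[
A_{k_0}=1,\qquad J_{i+1}=r_{k_0}\cdots r_i\quad(k_0\le i<j_0),\qquad B_{j_0}=r_{k_0}\cdots r_{j_0},
\]
with all other values zero. The first relations in \eqref{eq:gain} then hold with equality, and the sum is negative. Now add $\varepsilon$ to every $J_k$ and $B_k$, and add $2\varepsilon/r_k$ to every $A_k$; note that $r_k>0$. For small $\varepsilon>0$ this gives \eqref{eq:gain}. Thus \eqref{eq:JPP} holds with $P_k:=J_k+A_k$ and $P_k':=J_{k+1}+B_k$.

Fix $\eta>0$ with $\sum_ks_k(A_k-B_k+\eta)<0$. Choose $e_k$ with positive entries, equal to $\Theta$ far from $k$, such that
\[
\ps{e_k,\bar y_k}=J_k,\qquad\ps{e_k,\bar y_{k+1}}=J_{k+1}+\eta .
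\]
To do so, take small entries on $I_k\cap I_{k+1}$ and solve for the entries $k-m+1$ and $k+1$. The affine function attached to $\bar y_k$ is then $-\ps{e_k,\cdot}$. It is negative at every $\bar x_i$, and for large $\Theta$ it is less than $-J_l$ at $\bar y_l$, $l\ne k$. So \eqref{eq:family} is strict.

By the choice of $\eta$, there are real numbers $Q_k$, $k\in\mathbb Z/N\mathbb Z$, independent of $\Theta$, such that
\[
Q_{k+1}-Q_k>s_k(A_k-B_k+\eta)=s_k\ps{e_k-d_k,\bar y_{k+1}-\bar y_k}.
\]
For $l\notin\{k,k+1\}$, we have $\ps{e_k-d_k,\bar y_l-\bar y_k}\to-\infty$ as $\Theta\to\infty$. So the family $(\bar y_k,Q_k,s_k(e_k-d_k))$ is strict for large $\Theta$. Adding $L$ times the values and slopes of \eqref{eq:family} at the $\bar y_k$, we see that
\[
\big(\bar y_k,\ Q_k-LJ_k,\ s_k(e_k-d_k)-Le_k\big)
\]
is strict as well. Let $H$ interpolate this last family as in Lemma~\ref{lem:interp}, with Hessians $\Id$. Let $\psi$ interpolate \eqref{eq:family}, with Hessians $\Id$ at the $\bar y_k$ and $\Gamma\Id$ at the $\bar x_k$, and with $2D>\deg H$.

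The polynomial $F:=L\psi-H$ is coercive, and $L\psi-F$ is strongly convex. Since $\nabla F(\bar y_k)=s_k(d_k-e_k)$,
\[
\nabla\psi(\bar y_k)-\gamma_k\nabla F(\bar y_k)=-d_k=\nabla\psi(\bar x_{k+1}).
\]
The Jacobian \eqref{eq:DT} equals $(1-\gamma_kL+\gamma_k)\Id/\Gamma$. For large $\Gamma$, we have an attracting cycle of type $(-\infty,L)$. Lemma~\ref{lem:launch} concludes.

\paragraph{Proof of (ii)}
Let $\bar r>1$ be the geometric mean of the $r_k$ over a period. The recursion $J_{k+1}=r_kJ_k/\bar r$ has a positive periodic solution. Fix $P_k'\in(J_{k+1},r_kJ_k)$. For $\mu\in(-\ell,0)$, put $\lambda_k:=-\mu\gamma_k>0$ and $P_k:=(1+\lambda_k/2)J_k$, so that \eqref{eq:JPP} holds. Take $e_k:=d_k/(1+\lambda_k)$.

The remaining strictness conditions for \eqref{eq:family} are
\[
(1+\lambda_k)(v+J_k)+\ps{d_k,z}-P_k>0
\]
for every point $z\ne\bar y_k$ of the family, where $v$ is the value prescribed at $z$.
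\begin{itemize}[nosep]
\item For $z=\bar x_i$, the left-hand side is at least $\lambda_kJ_k/2>0$.
\item For $z=\bar y_{k+1}$, it does not depend on $\Theta$ and tends to $P_k'-J_{k+1}>0$ as $\mu\uparrow0$.
\item For the other $\bar y_l$, it tends to $+\infty$ with $\Theta$.
\end{itemize}
Fix $\mu$ close to $0$, and then $\Theta$ large. Lemmas~\ref{lem:prop} and \ref{lem:launch}, with type $(-\ell,\ell)$, conclude.

\paragraph{Proof of (iii)}
For $k\ge2$, we have $\beta_k=\beta:=(1-a)^2\in(1/2,1)$ and $\gamma_k=\gamma:=a^{\kappa-1}/L$. In $\R$, take $\bar x_k=(-1)^k$, so that $\bar y_k=(2\beta-1)\bar x_{k+1}$. Let $\mu:=-\ell/2$. Since $0<2\beta-1<1$, there is an odd, continuous, strictly increasing function $g$ with $g(2\beta-1)=1$ and $g(1)=1-\mu\gamma$. A primitive of $g$ is strictly convex. Its values and slopes at $\pm1$ and $\pm(2\beta-1)$ thus form a strict family as in Lemma~\ref{lem:prop}. That lemma and Lemma~\ref{lem:launch} give a cycling instance of type $(-\ell,\ell)$ in $\R^2$.\qed

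\subsection{Proof of Proposition~\ref{pro:forward}}
Let $(\bar x_k)_{k\in\mathbb Z/3\mathbb Z}$ be the standard basis of $\R^3$, so that $\bar y_k=(1+\alpha)\bar x_k-\alpha\bar x_{k-1}$. Fix $0<\varepsilon<\alpha/(1+2\alpha)$, and put $d_k:=\varepsilon\bar x_k+\bar x_{k-1}$ and $P:=\alpha-(1+\alpha)\varepsilon>\alpha\varepsilon$. Then
\[
\ps{d_k,\bar y_k}=-P,\qquad\ps{d_k,\bar y_{k+1}}=-\alpha\varepsilon>-P,\qquad\ps{d_k,\bar y_{k-1}}=1+\alpha .
\]
Choose $\mu\in(\mu_0,L)$, put $q:=1-\mu\gamma\in(0,1)$, and choose $Y\in(P,P/q)$. Consider the family
\[
(\bar x_{k+1},\,0,\,-d_k),\qquad(\bar y_k,\,Y,\,-d_k/q).
\]
The affine function attached to $\bar x_{k+1}$ is $-\ps{d_k,\cdot}$. It is negative at the other $\bar x_i$, and at most $P<Y$ at every $\bar y_l$. The one attached to $\bar y_k$ is $Y-(\ps{d_k,\cdot}+P)/q$. It is at most $Y-P/q<0$ at every $\bar x_i$, and less than $Y$ at the other $\bar y_l$. So the family is strict. Lemmas~\ref{lem:prop} and \ref{lem:launch}, with type $(\mu_0,L)$, give the required instance in $\R^4$.\qed

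\end{document}
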